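\documentclass{article}
\usepackage{fullpage,latexsym,amsmath}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}
\newenvironment{remark}{\begin{rem}\rm}{\hspace*{\fill}$\diamondsuit$\end{rem}}
\newenvironment{proof}{\par\textsc{Proof.}}{\hspace*{\fill}$\Box$\vspace{1ex}}
\newcommand{\NCD}{\mathit{NCD}}
\newcommand{\PS}{\mathrm{PSPACE}}

\begin{document}
\title{Universal Similarity by Computable Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cilibrasi and Vit\'anyi showed that the normalized compression distance
(NCD) is a metric if the compressor is normal. Their bound on its
universality has an error that depends on the uncomputable gap between
the compressor and Kolmogorov complexity. We remove both conditions.
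We construct a computable compressor that is normal and whose NCD
minorizes every admissible distance computable in polynomial space, on
all pairs of files of length at most $n$, with an error of $O(\log n)$
bits before normalization. Any other computable space bound can be
treated in the same way. The compressor uses exponential space, and we
prove this necessary. If $n^{\epsilon}$ extra bits are allowed in the
code length and in the universality bound, taken over a fixed polynomial
space bound, then polynomial space suffices, while the normality axioms
still hold within $O(\log n)$. Conversely, every normal compressor that
detects one explicit bitwise change of format is PSPACE-hard under
randomized reductions. Such a compressor can run in polynomial time if
and only if $\mathrm{P}=\PS$.
\end{abstract}

\section{Introduction}

We would like a measure of similarity that we can both compute and trust.
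Compression has so far offered one measure of each kind. In this paper we
give one that has both properties, and we determine what it costs to
compute.

{\bf Compression-Based Similarity:}
The normalized information distance of Li et al.\ \cite{Li04}, built on
the information distance of Bennett et al.\ \cite{BGLVZ}, is a metric and
is universal: files that are close under some effective distance are close
under this one. It is defined through the Kolmogorov complexity $K$.
Cilibrasi and Vit\'anyi \cite{CV} studied the NCD, in which a compressor
$C$ takes the place of $K$. Their theory has two parts. First, if $C$
satisfies four axioms, which they call normality, then the NCD is a
similarity metric. Second, the NCD exceeds a computable similarity metric
by at most $(a+O(1))/\max\{C(x),C(y)\}$, provided that
$C(xy)-K(xy)\le a$.

The first part leaves open whether a computable compressor can be normal.
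The second rests on a hypothesis that no computable compressor meets
uniformly. For the first $n$-bit file with $C(x)\ge n$, the gap
$C(x)-K(x)$ is at least $n-O(\log n)$.

{\bf Related Work:}
Later work has found obstacles on both sides. The normalized information
distance is neither upper nor lower semicomputable \cite{TTV}, and it has no
computable approximation with boundedly many oscillations \cite{AMT}.
Common compressors violate the axioms in experiments \cite{CAO,Bo}.
Some of the desired properties are known for Lempel--Ziv phrase counts
\cite{SJS} and for substring complexity \cite{Be}. We know of no published
proof that some computable compressor is normal, nor of a computable NCD
that is both metric and universal for a complexity class.

The closest work concerns space-bounded Kolmogorov complexity.
Longpr\'e \cite{Lo} adapted the Kolmogorov--Levin proof of symmetry of
information \cite{ZL} to bounded space. Bauwens, G\'acs, Romashchenko and
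Shen \cite{BGRS} tightened his bound and extended it to all linear
information inequalities. These inequalities allow more space on one side
than on the other, whereas normality needs a single function on both sides,
for files of all lengths. We use the same counting argument, and we
borrow from Levin \cite{Le} and Allender et al.\ \cite{ABKMR} the idea of
charging a program for its resources. Our addition is a charge under
which the two sides balance. It includes a price per bit that falls as the
resources grow, and this is what makes polynomial space possible.
Our hardness proof follows the treatment of random strings in
\cite{ABKMR}. There the complexity measure comes from a universal machine.
Here we have only the axioms, and we use them to simulate a vector machine
in the sense of Pratt and Stockmeyer \cite{PSt}.

{\bf Outline:}
Sections~\ref{s.sim} and~\ref{s.ncd} give the definitions and prove the
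metric theorem with a sharper density bound. Section~\ref{s.con} contains
the construction and the main results, Theorems~\ref{t.main}
and~\ref{t.univ}. They yield a normal compressor, computable in space
$2^{O(n)}$, such that
\[
\NCD(x,y)\le\frac{D(x,y)+O(\log n)}{\max\{C(x),C(y)\}}
\]
for every polynomial-space admissible distance $D$ and \emph{all} files
$x,y$ of length at most $n$. They also yield normal compressors that
run in polynomial space. Section~\ref{s.low} gives the matching lower
bounds and the equivalence with $\mathrm{P}=\PS$.

\section{Similarity Metric}\label{s.sim}

Files are finite binary strings, $\lambda$ is the empty file, and
logarithms are binary. In each statement, $n\ge2$ is an upper bound on the
lengths of the files named. Constants in $O(\cdot)$ may depend on the
compressor, machine or distance under discussion, but never on the files.

\begin{definition}\rm
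A \emph{compressor} maps files one-to-one to the words of a binary prefix
code. We write $C(x)$ for the length of the code word of $x$, and
$k(x,y)=\max\{C(x),C(y)\}$. The compressor has \emph{redundancy} $r(n)$ if
$C(x)\le|x|+r(n)$ whenever $|x|\le n$.
\end{definition}
Thus $C(x)\ge1$, and at most $2^b$ files have $C(x)\le b$. Redundancy
$O(\log n)$ is part of the definition in \cite{CV}. We state the redundancy
of each compressor that we construct. Our lower bounds assume nothing
about it.

{\bf Density:}
A distance is informative only if few files can be close to a given one.
We express this by a Kraft inequality, following \cite{BGLVZ}.

\begin{definition}\rm
An \emph{admissible distance} is a symmetric function $D$ from pairs of
files to nonnegative integers such that $\sum_{y\ne x}2^{-D(x,y)}\le1$ for
every $x$.
\end{definition}
Hamming distance and edit distance are admissible when they are measured
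by the length of a prefix-free encoding of the changes, usable in either
direction.

{\bf Normalization:}
For distances on the scale from 0 to 1 we use a condition modeled on
\cite{Li04}.

\begin{definition}\rm
A function $d$ on pairs of files satisfies the \emph{density condition}
relative to $C$ if, for all $|x|\le n$, $k\ge C(x)$ and $e\in[0,1]$,
\begin{equation}\label{e.dens}
|\{y: |y|\le n,\ C(y)\le k,\ d(x,y)\le e\}|\le 2^{ek+O(\log n)}.
\end{equation}
It is a \emph{similarity metric} if, in addition, each of
\[
0\le d(x,y)\le1,\qquad d(x,x)=0,\qquad d(x,y)=d(y,x),\qquad
d(x,y)\le d(x,z)+d(z,y)
\]
holds up to $O(\log n)/\kappa$, where $\kappa$ is the least value of
$k(\cdot,\cdot)$ on the pairs that occur in it.
\end{definition}

\begin{remark}
The density exponent in \cite{CV} is $(1+e)k+1$, so \eqref{e.dens} is
stronger by $k-O(\log n)$ in the exponent. The precision there is written
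$O((\log n)/n)$, which agrees with ours when the compressed lengths are
$\Omega(n)$. For other files the denominator $n$ cannot be kept. A normal
compressor, as defined below, has $C(0^{2^j})=O(j^2)$. Precision $O(j/2^j)$
for the NCD of $0^{2^j}$ with itself would force
$C(0^{2^{j+1}})=C(0^{2^j})$ for all large $j$, and no one-to-one code
allows that.
\end{remark}

\section{Normalized Compression Distance}\label{s.ncd}

For a compressor $C$ put
\[
C(y|x)=C(xy)-C(x),\qquad E(x,y)=C(xy)-\min\{C(x),C(y)\},\qquad
\NCD(x,y)=\frac{E(x,y)}{k(x,y)}.
\]

\subsection{Normal Compressor}

\begin{definition}[\cite{CV}]\rm
A compressor is \emph{normal} if the following hold up to $O(\log n)$:
\emph{idempotency}, $C(xx)=C(x)$; \emph{monotonicity}, $C(xy)\ge C(x)$;
\emph{symmetry}, $C(xy)=C(yx)$; and \emph{distributivity},
$C(xy)+C(z)\le C(xz)+C(yz)$.
\end{definition}
For a normal compressor, $E(x,y)=\max\{C(y|x),C(x|y)\}$ up to $O(\log n)$.
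A \emph{factor} of a file is a contiguous substring.

\begin{lemma}\label{l.calc}
A normal compressor satisfies, up to $O(\log n)$:
\begin{itemize}
\item[(a)] $0\le C(v|x)\le C(v)\le C(x)+C(v|x)$;
\item[(b)] $C(v|x)\le C(u|x)+C(v|u)$;
\item[(c)] $C(v|x)=0$ if $v$ is a factor of $x$;
\item[(d)] $C(uv|x)\le C(u|x)+C(v|x)$.
\end{itemize}
\end{lemma}
\begin{proof}
We omit the logarithmic terms. In (a), the middle inequality is
distributivity with $z=\lambda$, and the others follow from monotonicity
and symmetry. For (b), rearrange $C(xv)+C(u)\le C(xu)+C(vu)$.

For (c), if $v$ is a prefix of $x$ then $C(xv)\le C(xx)=C(x)$. If $x=uv$,
then $C(xv)=C(vx)\le C(vxu)=C(xx)=C(x)$. Every factor is a suffix of a
prefix, so (b) gives the general case.

For (d), monotonicity and distributivity give
\[
C(xuv)+C(x)\le C(xu\,vx)+C(x)\le C(xu\,x)+C(vx\,x).
\]
By (c) and symmetry, the right-hand side is $C(xu)+C(xv)$.
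\end{proof}

\begin{lemma}\label{l.count}
Let $C$ be normal, $|x|\le n$ and $m\le n$. For every $b$, at most
$2^{b+O(\log n)}$ files $y$ of length $m$ have $C(y|x)\le b$.
\end{lemma}
\begin{proof}
Let $Y$ be the set of these files. Splitting $x$ into single bits,
Lemma~\ref{l.calc}(a) gives $C(x)=O(n\log n)$. For any
$y_1,\ldots,y_n\in Y$ we apply Lemma~\ref{l.calc}(d) $n-1$ times, to files
of length at most $n^2$, and obtain
$C(xy_1\cdots y_n)\le nb+O(n\log n)$. These are $|Y|^n$ different files.
Hence $|Y|^n\le2^{nb+O(n\log n)}$.
\end{proof}

\subsection{Properties of the NCD}

The metric part of the next theorem is due to \cite{CV}. We repeat their
argument in order to keep track of the precision.

\begin{theorem}\label{t.metric}
The NCD of a normal compressor is a similarity metric.
\end{theorem}
\begin{proof}
(\emph{Density:}) If $C(x),C(y)\le k$ and $\NCD(x,y)\le e$, then
$C(y|x)\le E(x,y)\le ek$. Apply Lemma~\ref{l.count} to each of the $n+1$
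possible lengths of $y$.

(\emph{Range:}) Let $\delta$ be a sufficiently large multiple of $\log n$.
By Lemma~\ref{l.calc}(a), $-\delta\le E(x,y)\le k(x,y)+\delta$.

(\emph{Metricity:}) The two equalities follow from idempotency and
symmetry. For the triangle inequality we may assume $C(x)\le C(y)$.
Lemma~\ref{l.calc}(b) gives
\begin{equation}\label{e.tri}
E(x,y)\le E(x,z)+C(y|z)+\delta .
\end{equation}
If $C(z)\le C(y)$, then $C(y|z)=E(z,y)$. Divide \eqref{e.tri} by
$C(y)=k(x,y)=k(z,y)$. The claim follows because $k(x,z)\le C(y)$ and
$E(x,z)+\delta\ge0$.

Otherwise let $\Delta=C(z)-C(y)>0$, so that $C(y|z)+\Delta=E(z,y)$. Using
$E(x,y)\le C(y)+\delta$ and then \eqref{e.tri}, we get
\[
\frac{E(x,y)-\delta}{C(y)}\le\frac{E(x,y)-\delta+\Delta}{C(y)+\Delta}
\le\frac{E(x,z)+E(z,y)}{C(z)}=\NCD(x,z)+\NCD(z,y).
\]
\end{proof}

\section{Computable Normal Compressors}\label{s.con}

A \emph{schedule} is a function $g$ from positive integers to positive
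integers such that $g(t)/t$ is nondecreasing and $g(t)$ is computable in
space $O(g(t))$. In particular $g(t)\ge t$. The main examples are $2^t$ and
$t^a$. Let $\rho(m)$ be the least $t$ with $g(t)\ge m$. For positive
integers $c,m$ we have $\rho(m)\le m$ and $\rho(cm)\le c\rho(m)$.
We fix a schedule for this section.

\subsection{Levels and Costs}

Machines have two-way read-only inputs and a write-only output. Space
means the number of cells used on the work tapes, including the query tape.
A query is a triple $(s,q,i)$ of a positive integer, a string and a positive
integer, and $s$ is called its \emph{level}. The answer is $0$, $1$ or
$\bot$. Fix an oracle machine $U$ that is universal in the usual sense:
for every oracle machine $M$ there are a string $e_M$ and a constant
$c_M\ge1$ such that $U$ on $e_Mp$ has the same queries and output as $M$ on
$p$, and uses space at most $c_M(\sigma+\log(|p|+2))$ when $M$ uses space
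$\sigma$.

\begin{definition}\rm
Define partial functions $U_1,U_2,\ldots$ by induction. To evaluate
$U_t(p)$, run $U$ on $p$. Answer a query $(s,q,i)$ with $s<t$ by the $i$th
bit of $U_s(q)$, or by $\bot$ if $U_s(q)$ is undefined or too short.
If the run halts, uses space at most $g(t)^3$, and asks only queries of
level below $t$, then $U_t(p)$ is its output. Otherwise $U_t(p)$ is
undefined. If $U_t(p)=x$, then $(p,t)$ is a \emph{description} of $x$, with
\emph{cost}
\[
\Bigl(1+\frac1{g(t)}\Bigr)|p|+t .
\]
Let $F(x)$ be the least cost of a description of $x$. A description of that
cost is \emph{optimal}.
\end{definition}

If $(p,t)$ describes $x$, then so does $(p,t+1)$, since the run is the same.
The answer to a query $(t,p,i)$ can be computed in space
\begin{equation}\label{e.space}
O\bigl(t\,g(t)^3+\log(|p|+2)+\log i\bigr).
\end{equation}
Indeed, we simulate $U$, detect loops with a step counter, and answer
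queries by recursion. The recursion has depth at most $t$. Every inner call
has arguments of length at most $g(t)^3$ and needs $O(g(t)^3)$ cells of
its own.

\begin{lemma}\label{l.comp}
Fix an oracle machine $M$ and a constant $c\ge1$. Suppose that $M$ on input
$p$, with queries answered as above, outputs $v$ and asks only queries of
level at most $t$. Suppose also that its space and $\log(|p|+2)$ are both at
most $c(g(t)^2+\log n)$. Then
\[
F(v)\le\Bigl(1+\frac1{g(t)}\Bigr)|p|+t+O(\log n).
\]
\end{lemma}
\begin{proof}
Let $t'=t+\lceil4cc_M\log n\rceil$. Then $t'>t$ and
\[
g(t')^3\ge t'g(t)^2\ge4cc_M\,g(t)^2\log n\ge2cc_M(g(t)^2+\log n).
\]
So $(e_Mp,t')$ describes $v$. Since $g(t')\ge g(t)$, its cost is within the
stated bound.
\end{proof}

The copying machine, with $t=1$, shows that $F(x)=O(n)$. Hence optimal
descriptions exist, and their lengths and levels are $O(n)$. Below, a
\emph{header} is a self-delimiting encoding of a fixed number of integers of
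size $O(n)$. It takes $O(\log n)$ bits.

The factor $1+1/g(t)$ in the cost ensures that an optimal description
sits at a level with enough room to store its own program.

\begin{lemma}\label{l.room}
An optimal description $(p,t)$ satisfies $|p|\le2g(t)^2$.
\end{lemma}
\begin{proof}
The description $(p,t+1)$ costs no less, and $g(t+1)\ge g(t)(t+1)/t$.
Therefore
\[
1\ge|p|\Bigl(\frac1{g(t)}-\frac1{g(t+1)}\Bigr)\ge\frac{|p|}{(t+1)g(t)}
\ge\frac{|p|}{2g(t)^2}.
\]
\end{proof}

\begin{lemma}\label{l.trans}
Fix a machine $M$ without oracle. If $M$ on inputs $r,x$ outputs $v$ in space
$\sigma$, and $|x|\le n$, then
\[
F(v)\le F(x)+|r|+\rho(|r|+\sigma)+O(\log n).
\]
\end{lemma}
\begin{proof}
Let $(q,s)$ be optimal for $x$, and put $t=\max\{s,\rho(|r|+\sigma)\}$.
An oracle machine receives a header for $s,|q|,|x|$, followed by $q$ and
$r$. It simulates $M$ without storing $x$: when $M$ needs bit $i$ of $x$, it
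asks $(s,q,i)$. We have $|q|\le2g(t)^2$ by Lemma~\ref{l.room}, and
$|r|+\sigma\le g(t)$. So the space is $O(g(t)^2+\log n)$, and
Lemma~\ref{l.comp} gives
\[
F(v)\le\Bigl(1+\frac1{g(t)}\Bigr)(|q|+|r|)+t+O(\log n).
\]
Now use $g(t)\ge g(s)$, $|r|/g(t)\le1$ and $t\le s+\rho(|r|+\sigma)$.
\end{proof}

In particular, doubling a file, taking a factor, or exchanging two adjacent
factors increases $F$ by at most $O(\log n)$. For these operations both
$|r|$ and $\sigma$ are $O(\log n)$.

\begin{lemma}\label{l.glue}
$F(zyx)+F(z)\le F(zx)+F(zy)+O(\log n)$.
\end{lemma}
\begin{proof}
Let $(p,s)$ be optimal for $zx$ and $(q,t)$ optimal for $zy$. Since $F(zyx)$
and $F(zxy)$ differ by $O(\log n)$, we may assume $s\le t$. We shall describe
$z$ near the lower level $s$, and $zyx$ near the higher level $t$.

Call strings $p',p''$ of length $|p|$ equivalent if the queries $(s,p',i)$
and $(s,p'',i)$ have the same answer for every $i\le|z|$. With the oracle,
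this can be tested in space $O(|p|+\log n)$. Let $P$ be the class of $p$, and
let $m=\lfloor\log|P|\rfloor$.

(\emph{Describing $z$:}) Call a class large if it has at least $2^m$
members. There are at most $2^{|p|-m}$ large classes, and $P$ is one of them.
Order them by their lexicographically first members. An oracle machine
receives a header for $s,|p|,|z|,m$, followed by the index of $P$ in $|p|-m$
bits. It runs through all $p'$ of length $|p|$. For each one, an inner loop
over $p''$ decides whether $p'$ is the first member of a large class. When
the machine reaches the class with the given index, it prints the answers to
$(s,p',i)$ for $i\le|z|$, and these spell $z$. Its queries have level $s$.
Its space is $O(|p|+\log n)$, which is $O(g(s)^2+\log n)$ by
Lemma~\ref{l.room}. By Lemma~\ref{l.comp},
\begin{equation}\label{e.z}
F(z)\le\Bigl(1+\frac1{g(s)}\Bigr)(|p|-m)+s+O(\log n).
\end{equation}

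(\emph{Describing $zyx$:}) A second machine receives a header for
$s,t,|p|,|q|,|x|,|y|,|z|$, followed by $q$ and by the index of $p$ within $P$
in $m+1$ bits. A string $p'$ of length $|p|$ is in $P$ exactly when
$(s,p',i)$ and $(t,q,i)$ have the same answer for all $i\le|z|$. So the
machine can run through $P$ and find $p$. Using the oracle, it prints
$U_t(q)=zy$ and then the last $|x|$ bits of $U_s(p)$. Its queries have level
at most $t$, and its space is $O(|p|+|q|+\log n)=O(g(t)^2+\log n)$. Hence
\begin{equation}\label{e.zyx}
F(zyx)\le\Bigl(1+\frac1{g(t)}\Bigr)(|q|+m)+t+O(\log n).
\end{equation}

The right-hand sides of \eqref{e.z} and \eqref{e.zyx} add up to
\[
F(zx)+F(zy)-m\Bigl(\frac1{g(s)}-\frac1{g(t)}\Bigr)+O(\log n).
\]
The subtracted term is nonnegative because $s\le t$.
\end{proof}

\subsection{The Compressor}

To compress $x$, take the lexicographically first optimal description
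$(p,t)$. Output a header for $t,|p|$, then $p$, then
$t+\lceil|p|/g(t)\rceil$ zeros. The header determines the length of the whole
word, and the word determines $x$. This defines a compressor $C_g$, with
\begin{equation}\label{e.CF}
F(x)\le C_g(x)\le F(x)+O(\log n).
\end{equation}

\begin{theorem}\label{t.main}
For every schedule $g$, the compressor $C_g$ is normal, and its NCD is a
similarity metric. Its redundancy is $O(\rho(n)+\log n)$. Encoding and
decoding take space $O(n\,g(cn)^3)$ for a constant $c$. Moreover, if a fixed
machine on inputs $r,x$ outputs $y$ in space $\sigma$, then
\begin{equation}\label{e.U}
C_g(y|x)\le|r|+\rho(|r|+\sigma)+O(\log n).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{e.CF} we may check the inequalities for $F$. Idempotency,
monotonicity and symmetry follow from the observation after
Lemma~\ref{l.trans}. The same observation gives
$F(xy)\le F(zyx)+O(\log n)$, so Lemma~\ref{l.glue} yields distributivity.
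Theorem~\ref{t.metric} now applies.

For \eqref{e.U}, apply Lemma~\ref{l.trans} to the machine that prints $x$ and
then computes $y$. The copying machine, with $x=\lambda$ and $r=y$, gives the
redundancy. The encoder tries all pairs $(p,t)$ with $|p|,t\le cn$ and
compares $U_t(p)$ with its input bit by bit. The decoder prints $U_t(p)$ bit
by bit. In both cases \eqref{e.space} gives the space bound.
\end{proof}

{\bf Universality:}
The next theorem takes the place of quasi-universality. It holds for all
pairs of files, and $K$ does not occur in it.

\begin{theorem}\label{t.univ}
Let $D$ be an admissible distance computable in space $O(S(n))$ on files of
length at most $n$, where $S(n)\ge n$. For the compressor $C_g$,
\[
\NCD(x,y)\le\frac{D(x,y)+O(\rho(S(n))+\log n)}{k(x,y)} .
\]
\end{theorem}
\begin{proof}
The case $x=y$ is idempotency. Otherwise sort the files $y'\ne x$ of length
$|y|$ by $D(x,y')$, breaking ties lexicographically. Let $y$ have rank $j$.
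Then $j\le2^n$, and $j2^{-D(x,y)}\le1$ by admissibility. So $|y|$ and $j$ can
be encoded in a string $r$ of length at most
$\min\{D(x,y),n\}+O(\log n)$. Given $r$ and $x$, a machine finds $y$ in space
$O(S(n))$ by counting the predecessors of each candidate. By \eqref{e.U},
\[
C_g(y|x)\le D(x,y)+O(\rho(S(n))+\log n).
\]
Since $D$ is symmetric, the same bound holds for $C_g(x|y)$, and hence for
$E(x,y)$.
\end{proof}

Say that a compressor is \emph{universal with error $\eta(n)$} for a class of
admissible distances if $E(x,y)\le D(x,y)+O(\eta(n))$ for each $D$ in the
class.

\begin{corollary}\label{c.three}
There are normal compressors with the following properties.
\begin{itemize}
\item[(i)] Space $2^{O(n)}$, redundancy $O(\log n)$, and universality with
error $\log n$ for all admissible distances computable in polynomial space.
\item[(ii)] For given $\epsilon>0$ and integer $b\ge1$: polynomial space,
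redundancy $O(n^\epsilon)$, and universality with error $n^\epsilon$ for all
admissible distances computable in space $O(n^b)$.
\item[(iii)] For a given nondecreasing computable $S(n)\ge n$: computability,
redundancy $O(\log n)$, and universality with error $\log n$ for all
admissible distances computable in space $O(S(n))$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i) take $g(t)=2^t$. For (ii) take $g(t)=t^a$ with
$a=\lceil b/\epsilon\rceil$. For (iii) take a schedule with $g(t)\ge S(2^t)$.
One is $g(t)=t\sum_{i\le t}h(i)$, where $h$ is a space-constructible upper
bound on $S(2^t)$.
\end{proof}

The compressor of (i) also satisfies the universality bound in the form
used in \cite{CV}, where the competing distance is already normalized.

\begin{corollary}
Let $g(t)=2^t$. Let $d$ be a symmetric function with rational values in
$[0,1]$ that is computable in polynomial space and satisfies \eqref{e.dens}
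relative to $C_g$. Then $\NCD(x,y)\le d(x,y)+O(\log n)/k(x,y)$ for all $x,y$.
\end{corollary}
\begin{proof}
Put $e=\lceil n\,d(x,y)\rceil/n$ and $B(u)=\{v:|v|\le n,\ d(u,v)\le e\}$.
Let $u_0$ be the first file of length at most $n$ that maximizes $|B(u)|$,
and let $j=\log|B(u_0)|$, so that $0\le j\le n+1$. From $n$ and $e$ we can
compute $u_0$ in polynomial space, and with an index we can compute any
member of $B(u_0)$. By \eqref{e.U}, all these files have compressed length at
most $j+O(\log n)$. Then \eqref{e.dens} gives $j\le ej+O(\log n)$, that is,
$(1-e)j=O(\log n)$.

Since $y\in B(x)$ and $x\in B(y)$, \eqref{e.U} also gives
$E(x,y)\le j+O(\log n)$. In addition $E(x,y)\le k(x,y)+O(\log n)$. Averaging
these two bounds with weights $1-e$ and $e$ gives
$E(x,y)\le e\,k(x,y)+O(\log n)$. Finally, $e\le d(x,y)+1/n$ and
$k(x,y)=O(n)$.
\end{proof}

\section{The Price of Universality}\label{s.low}

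We now show that the resources in Corollary~\ref{c.three} are forced by the
problem. In this section $C$ is an arbitrary normal compressor. Only its
length function is assumed to be computed, and nothing is assumed about
decoding.

\subsection{Exponential Space}

\begin{theorem}\label{t.exp}
If a normal compressor is universal with error $\log n$ for the admissible
distances computable in linear space, then every algorithm for $C$ uses space
$2^{\Omega(n)}$.
\end{theorem}
\begin{proof}
Fix an algorithm for $C$, with worst-case space $S(m)$ on length $m$. By
counting, some file of length $m$ has compressed length at least $m$. Let
$y_m$ be the first. Exhaustive search finds it in space $O(S(m)+m)$.

Let $Y$ consist of the files $y_m0^{N-m}$ for which $1\le m\le N$ and the
search for $y_m$ stays within $N$ cells. Then $Y$ is decidable in linear
space, and has at most $N$ members of length $N$. For $y\in Y$ put
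$D(\lambda,y)=D(y,\lambda)=3\lceil\log|y|\rceil+2$. For all other pairs of
distinct files put $D(x,y)=2\max\{|x|,|y|\}+3$, and let $D(x,x)=0$.
In each Kraft sum, pairs of the first kind contribute at most
$\sum_N1/(4N^2)<1/2$, and pairs of the second kind at most
$\sum_y2^{-2|y|-3}=1/4$. So $D$ is admissible and computable in linear space.

Universality gives $C(y)\le E(\lambda,y)+C(\lambda)=O(\log N)$ for $y\in Y$ of
length $N\ge2$. We have $y_m0^{N-m}\in Y$ for some $N=O(S(m)+m)$. By
monotonicity, $m\le C(y_m)=O(\log(S(m)+m))$.
\end{proof}

\subsection{Polynomial Time}

Far less than universality already makes a normal compressor hard to
compute. For $|u|=|v|=|w|$ define, with bitwise operations,
\[
\tau(uvw)=u\,v\,\bigl(w\oplus\neg(u\wedge v)\bigr).
\]
Let $\tau$ fix every file whose length is not a multiple of 3. This is a
Toffoli-type gate applied in parallel. It is its own inverse, and it is
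computable in logarithmic space.

\begin{definition}\rm
A compressor \emph{detects} $\tau$ if $E(x,\tau(x))\le O(\log n)$.
\end{definition}
By \eqref{e.U}, with $r=\lambda$ and $\sigma=O(\log n)$, every $C_g$ detects
$\tau$.

\begin{remark}
It is noted in \cite{CV} that practical compressors miss the similarity
between texts in different encodings. The map $\tau$ is a change of this
kind. It interleaves three tracks, applies a fixed permutation of the eight
3-bit characters, and separates the tracks again. By
Lemma~\ref{l.calc}(b), a normal compressor detects $\tau$ as soon as
interleaving and this one recoding each move a file by $E=O(\log n)$.
\end{remark}

A \emph{quantified circuit} is an expression
$Q_1y_1\cdots Q_ly_l\,\varphi(x_1,\ldots,x_m,y_1,\ldots,y_l)$, where each
$Q_i$ is $\exists$ or $\forall$ and $\varphi$ is a circuit of NAND gates. Its
size is the number of variables and gates. The \emph{table} of a Boolean
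function lists its values in the lexicographic order of the arguments.

\begin{lemma}\label{l.table}
Let $C$ be normal and detect $\tau$. If $T$ is the table of a function defined
by a quantified circuit of size $L$, then $C(T)=O(L^3)$.
\end{lemma}
\begin{proof}
We build a file $X$ by appending $O(L)$ tables of length at most $2^L$. All
files involved have length $2^{O(L)}$, so each use of an axiom or of
Lemma~\ref{l.calc} costs $O(L)$.

Order the variables as $y_l,\ldots,y_1,x_1,\ldots,x_m$, most significant
first. Initially $X$ consists of $0^{2^{m+l}}$ and the tables of the $m+l$
variables. The latter have the form $(0^{2^i}1^{2^i})^{2^j}$. Each of these
files arises from single bits by $O(L)$ doublings and at most one
concatenation. By idempotency and Lemma~\ref{l.calc}(a), each has compressed
length $O(L^2)$, and initially $C(X)=O(L^3)$.

Suppose that $u,v$ are factors of $X$ of the same length, at most $2^{m+l}$.
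Then $w=0^{|u|}$ is a factor too, and parts (c) and (d) of Lemma~\ref{l.calc}
give $C(uvw|X)\le O(L)$. Since $C$ detects $\tau$, we have
$C(\tau(uvw)|uvw)\le O(L)$. The bitwise NAND of $u$ and $v$ is a factor of
$\tau(uvw)$. By parts (b) and (c), appending it to $X$ increases $C(X)$ by at
most $O(L)$.

One such step for each gate produces the table of $\varphi$. The two halves of
this table correspond to $y_l=0$ and $y_l=1$. We eliminate $Q_ly_l$ by taking
their bitwise AND or OR, which needs at most three more steps. The other
quantifiers are eliminated in turn in the same way. After $O(L)$ steps, $T$ is
a factor of $X$. Hence $C(T)\le C(X)+O(L)=O(L^3)$.
\end{proof}

We use three results from complexity theory.
\begin{itemize}
\item[(A)] (Stockmeyer and Meyer \cite{SM}.) There is an absolute constant
$c_0$ such that acceptance by a fixed machine in space $\sigma$, on inputs of
a given length at most $\sigma$, is defined by a quantified circuit of size
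$O(\sigma^{c_0})$.
\item[(B)] (The generator of Impagliazzo and Wigderson \cite{IW01}, applied to
the PSPACE-complete function of Trevisan and Vadhan \cite{TV}, in the oracle
form used in \cite{ABKMR}.) For every $\gamma>0$ there are maps $G_m$ from
seeds of length $O(m^\gamma)$ to $\{0,1\}^m$ with two properties. Bit $i$ of
$G_m(r)$ is computable from $m,r,i$ in space $O(m^\gamma)$. If a set $R$
satisfies $|\Pr[x\in R]-\Pr[G_m(r)\in R]|\ge1/2$ for all large $m$, with
$x\in\{0,1\}^m$ and $r$ uniform, then $\PS\subseteq\mathrm{BPP}^R$.
\item[(C)] (Impagliazzo and Wigderson \cite{IW97}.) If a language decidable in
time $2^{O(m)}$ needs circuits of size $2^{\Omega(m)}$ for all large input
lengths $m$, then $\mathrm{P}=\mathrm{BPP}$.
\end{itemize}

\begin{theorem}\label{t.hard}
If $C$ is normal and detects $\tau$, then $\PS\subseteq\mathrm{BPP}^C$.
\end{theorem}
\begin{proof}
Take $\gamma=1/(4c_0)$ in (B). For fixed $m$ and $r$, consider the function of
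$\lceil\log m\rceil$ Boolean variables whose table is $G_m(r)$ padded with
zeros. By (A), it has a quantified circuit of size $O(m^{1/4})$.
Lemma~\ref{l.table} and monotonicity give $C(G_m(r))=O(m^{3/4})$. So for large
$m$ the set $R=\{x:C(x)>|x|/2\}$ contains no output of $G_m$. It contains all
but at most $2^{m/2}$ files of length $m$. Now apply (B).
\end{proof}

\begin{theorem}\label{t.iff}
The following are equivalent.
\begin{itemize}
\item[(i)] $\mathrm{P}=\PS$.
\item[(ii)] For all $\epsilon>0$ and integers $b\ge1$ there is a normal
compressor, with polynomial-time encoding and decoding and redundancy
$O(n^\epsilon)$, that detects $\tau$ and is universal with error $n^\epsilon$
for the admissible distances computable in space $O(n^b)$.
\item[(iii)] Some normal compressor that detects $\tau$ has a length function
computable in polynomial time.
\end{itemize}
\end{theorem}
\begin{proof}
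((i) \emph{implies} (ii):) Take the compressor of
Corollary~\ref{c.three}(ii). The code word of $x$ has length $O(n)$, and its
length and bits are computable in polynomial space. A code word has length at
least its level $t$. So by \eqref{e.space}, the existence and value of bit $i$
of the decoded file are computable in space polynomial in the length of the
code word and $\log i$. Under (i), all these computations take polynomial
time.

((ii) \emph{implies} (iii):) This is immediate.

((iii) \emph{implies} (i):) Theorem~\ref{t.hard} gives
$\PS\subseteq\mathrm{BPP}$, so it suffices to verify the hypothesis of (C).
We build a poorly compressible file greedily, as is done for Kolmogorov
complexity in \cite{ABKMR}. Let $n=2^m$ and $\ell=Am$, where $A$ is an integer
constant and $m$ is large. By Lemma~\ref{l.count}, for each $z$ with
$|z|\le n$, at most $2^{\ell/2+O(m)}$ files $y$ of length $\ell$ have
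$C(y|z)\le\ell/2$. The constant in $O(m)$ does not depend on $A$. For large
$A$ there is therefore a $y$ of length $\ell$ with $C(zy)>C(z)+\ell/2$, and
exhaustive search finds it in time $2^{O(m)}$.

Start from $\lambda$, make $\lfloor n/\ell\rfloor$ such extensions, and pad
with zeros to length $n$. This takes time $2^{O(m)}$. By monotonicity, the
resulting file $T_m$ has $C(T_m)\ge(n-\ell)/2-O(m)\ge n/3$. By
Lemma~\ref{l.table}, the function of $m$ variables with table $T_m$ needs
circuits of size $\Omega(2^{m/3})$. These functions form the language
required in (C).
\end{proof}

\section{Conclusion}

Metricity and universality do not require an uncomputable compressor. For
every computable space bound on the competing distances, one computable
compressor has both properties on all files, with logarithmic error. When the
competitors run in polynomial space, the space needed is $2^{\Theta(n)}$. With
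error $n^\epsilon$ and a fixed polynomial bound it drops to a polynomial.
Polynomial time is then possible exactly if $\mathrm{P}=\PS$, and this
remains so if all we ask of a normal compressor is that it detect $\tau$.

Our compressors search exhaustively and are not meant for practical use.
The polynomial-space ones satisfy the four axioms with the logarithmic
precision of \cite{CV}, but their redundancy is $O(n^\epsilon)$ rather than the
$O(\log n)$ required there and attained in
Corollary~\ref{c.three}(i) and (iii). We leave open whether a normal compressor
can have both logarithmic redundancy and polynomial space.

\begin{small}
\begin{thebibliography}{99}
\bibitem{ABKMR} E. Allender, H. Buhrman, M. Kouck\'y, D. van Melkebeek,
D. Ronneburger, Power from random strings, \emph{SIAM J. Comput.} 35 (2006),
1467--1493.
\bibitem{AMT} K. Ambos-Spies, W. Merkle, S.A. Terwijn, Normalized information
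distance and the oscillation hierarchy, \emph{J. Comput. System Sci.} 124
(2022), 65--76.
\bibitem{BGRS} B. Bauwens, P. G\'acs, A. Romashchenko, A. Shen, Inequalities
for space-bounded Kolmogorov complexity, arXiv:2010.10221.
\bibitem{Be} R. Becker, M. Canton, D. Cenzato, S.-H. Kim, B. Kodric, N. Prezza,
Sketching and streaming for dictionary compression, arXiv:2310.17980.
\bibitem{BGLVZ} C.H. Bennett, P. G\'acs, M. Li, P.M.B. Vit\'anyi, W. Zurek,
Information distance, \emph{IEEE Trans. Inform. Theory} 44 (1998), 1407--1423.
\bibitem{Bo} R.S. Borbely, On normalized compression distance and large
malware, arXiv:1509.00689.
\bibitem{CAO} M. Cebri\'an, M. Alfonseca, A. Ortega, Common pitfalls using the
normalized compression distance: what to watch out for in a compressor,
\emph{Commun. Inf. Syst.} 5 (2005), 367--384.
\bibitem{CV} R. Cilibrasi, P.M.B. Vit\'anyi, Clustering by compression,
arXiv:cs/0312044 (the version referred to here); revised in
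\emph{IEEE Trans. Inform. Theory} 51 (2005), 1523--1545.
\bibitem{IW97} R. Impagliazzo, A. Wigderson, P = BPP if E requires exponential
circuits: derandomizing the XOR lemma, \emph{Proc. 29th STOC}, 1997, 220--229.
\bibitem{IW01} R. Impagliazzo, A. Wigderson, Randomness vs time:
derandomization under a uniform assumption, \emph{J. Comput. System Sci.} 63
(2001), 672--688.
\bibitem{Le} L.A. Levin, Randomness conservation inequalities; information and
independence in mathematical theories, \emph{Inform. Control} 61 (1984),
15--37.
\bibitem{Li04} M. Li, X. Chen, X. Li, B. Ma, P.M.B. Vit\'anyi, The similarity
metric, \emph{IEEE Trans. Inform. Theory} 50 (2004), 3250--3264.
\bibitem{Lo} L. Longpr\'e, \emph{Resource Bounded Kolmogorov Complexity, a Link
between Computational Complexity and Information Theory}, PhD thesis, Cornell
University, 1986.
\bibitem{PSt} V.R. Pratt, L.J. Stockmeyer, A characterization of the power of
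vector machines, \emph{J. Comput. System Sci.} 12 (1976), 198--221.
\bibitem{SJS} B. Steudel, D. Janzing, B. Sch\"olkopf, Causal Markov condition
for submodular information measures, arXiv:1002.4020.
\bibitem{SM} L.J. Stockmeyer, A.R. Meyer, Word problems requiring exponential
time, \emph{Proc. 5th STOC}, 1973, 1--9.
\bibitem{TTV} S.A. Terwijn, L. Torenvliet, P.M.B. Vit\'anyi, Nonapproximability
of the normalized information distance, \emph{J. Comput. System Sci.} 77
(2011), 738--742.
\bibitem{TV} L. Trevisan, S. Vadhan, Pseudorandomness and average-case
complexity via uniform reductions, \emph{Comput. Complexity} 16 (2007),
331--364.
\bibitem{ZL} A.K. Zvonkin, L.A. Levin, The complexity of finite objects and the
development of the concepts of information and randomness by means of the
theory of algorithms, \emph{Russian Math. Surveys} 25:6 (1970), 83--124.
\end{thebibliography}
\end{small}

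\end{document}
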